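# Polynomial-Time Linearization of Turnstile Algorithms with Advice, and Limits on Incremental Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nguyễn and Woodruff proved that a turnstile streaming algorithm can be replaced by a linear sketch with little loss in space. Their sketch is decoded from a table of exponential size. We show that, given polynomial advice, the replacement can preserve time as well. Suppose an $S$-bit algorithm on $n$-dimensional vectors is correct on streams of polynomial length with polynomially bounded updates. Then, with an arbitrarily small constant increase in error, the same problem is solved by a sketch with $O(S)$ rows and polynomially bounded entries. Its decoder feeds $n$ updates to the original algorithm and does polynomial additional work. In general, no efficient black-box compiler can produce such a sketch.

We then ask whether an algorithm can hide its collisions from an adversary who sees its state. A random oracle does not suffice. A computationally unbounded adversary with polynomially many oracle queries defeats every turnstile zero test that saves more than a constant number of bits out of $n$. It also finds collisions in every incremental hash of $n$-bit messages whose updates use only a digest of $o(n^{1/3})$ bits. Hence such hash functions have no fully black-box construction from ordinary collision-resistant hashing. Finally, a compressing, order-independent hash of multisets can resist quantum attacks only if approximating the shortest vector problem is quantumly hard for every polynomial factor.

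# 1 Introduction

A turnstile stream describes a vector $x\in\mathbb Z^n$, initially zero, through updates $x_i\leftarrow x_i+\Delta$ of either sign. The final vector lies in $\{-m,\dots,m\}^n$. An algorithm reads the updates once, keeps $S$ bits between them, and then answers a question about $x$. The standard way to build one is to choose a matrix $A$ and maintain the linear sketch $Ax$. Such a sketch is cheap to update, ignores the order of the stream, and can be added to sketches computed elsewhere.

Building on Ganguly [15], Li, Nguyễn and Woodruff [23] showed that this method is universal as far as space is concerned. They also observed what their theorem leaves out. The answer for each value of $Ax$ must be hardwired or recomputed by exhaustive search. For graph and matrix problems $S$ is typically a power of $n$, so a polynomial-time algorithm becomes a sketch with a decoding table of size $2^{n^{\Omega(1)}}$. It remained possible that some problem has a fast small-space algorithm although all of its small linear sketches are intractable to decode.

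Later work relaxed other hypotheses. Ai, Hu, Li and Woodruff [1] treated strict streams and multiple passes. Hosseini, Lovett and Yaroslavtsev [17] handled modular updates on streams of polynomial length, and Jiang, Liu and Yu [19] did so over the integers. For smooth problems the sketch of [19] is smaller than ours by a logarithmic factor. Kallaugher and Price [21] removed the advice for deterministic algorithms, using a small-space search for colliding states. To our knowledge, no earlier reduction has both running time and advice subexponential in $S$.

Linear structure also matters in cryptography. A compressing linear map has a kernel, and anyone who finds a short kernel vector can fool the sketch. In the white-box model [3] the adversary sees the state. Strong lower bounds hold against unbounded adversaries [3, 12], while the algorithms that withstand efficient ones under deletions rest on lattice assumptions [3, 13, 14]. Similarly, the incremental hash functions of [7, 8] and the keyless multiset hash functions of [10] rest on discrete logarithms or on lattice problems such as Ajtai's [2]. It is natural to ask whether an unstructured hash function could do the same job.

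**Our Contributions:** We prove that linear sketches are universal for non-uniform polynomial time (Theorem 7). Suppose an $S$-bit randomized algorithm solves an arbitrary problem on streams of $n\cdot\mathrm{poly}(S)$ updates of magnitude $\mathrm{poly}(n,m,S)$. Then, at the price of any fixed additional error, the problem is solved by sampling $A$ from a list of $O(n\log m)$ integer matrices with $O(S)$ rows and polynomially bounded entries. This is the form of sketch obtained in [23], but the table is replaced by read-only advice of polynomial length. The decoder calls the original update procedure at most $n$ times and the output procedure once, and it spends $n\cdot\mathrm{poly}(S,\log nm)$ further time.

In particular, with such advice, every polynomial-time turnstile algorithm can be made mergeable and independent of the order of updates, with $O(S)$ word operations per update and polynomial query time. The advice is unavoidable for black-box reductions (Proposition 8).

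*Random oracles.* Suppose an algorithm with access to a random oracle tests whether $x=0$ using $S$ bits. We show that a white-box adversary with unbounded time, but only polynomially many oracle queries, fools it once $n\ge S+O(1)$ (Theorem 12). The same then holds for sparse recovery and for every multiplicative approximation of a norm. If $n\ge CS^3$, the attack inserts one set and deletes another, without repetitions. It follows that incremental hashing, with updates computed from a short digest, cannot be based on a random oracle alone (Corollary 13).

*Lattices.* For deterministic algorithms whose state depends only on the multiset of inserted items, we identify an assumption that is necessary. If there are more than $S$ items, a polynomial-time quantum algorithm finds a collision with one call to an oracle for the shortest vector problem, for any fixed polynomial approximation factor (Theorem 14 in Appendix C). These collisions use repeated items. We do not prove a converse.

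**Our Techniques:** As in [17], we precede the input by independent random blocks and cancel their sum $Y$ at the end. Given the intermediate states, the algorithm can notice a shift $z$ only to the extent of the Hellinger distance $d(z)$ between $Y$ and $Y+z$. A distance of this kind drives the frequency moment bound in Appendix C of [23]. An entropy argument in the style of Kaimanovich and Vershik [20] bounds the packing numbers of $d$. As a result, every input is $d$-close to a signed sum of $O(S)$ fixed vectors.

The function $1-d^2$ is positive definite, and we draw the rows of $A$ from its spectral measure. Recovering a suitable combination of the fixed vectors from $Ax$ is then a closest vector problem in dimension $O(S)$. The lattice does not depend on $x$, and a polynomial approximation is enough. That version of the problem is easy after preprocessing [11, 22]. A precomputed lattice plays a similar role in evaluating class group actions [9].

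The random oracle attack inserts a random $0/1$ array by rows and deletes it by columns. We use the learner of Impagliazzo and Rudich [18] and a many-party form of the independence property of Barak and Mahmoody [6]. The main new step shows that, with $S$ bits of memory, the deletion of a column can repeat the secret oracle queries of only $O(S)$ rows. Most rows are therefore never checked, and one can be replaced. The quantum attack is modeled on Regev's factoring algorithm [25]. Hidden subgroup attacks on exactly homomorphic hash functions appear in [16].

# 2 Preliminaries

**Notation.** Write $\mathbb Z_{|m|}=\{-m,\dots,m\}$, and assume $m\ge2$ and $S\ge 1$. Logarithms are to base 2. The Euclidean norm is $|\cdot|$. For real $\alpha$, let $\|\alpha\|$ be its distance to the nearest integer, so that
$$8\|\alpha\|^2\le 1-\cos 2\pi\alpha\le 20\|\alpha\|^2. \tag{1}$$
The stream $\kappa(y)$ adds $y_i$ to coordinate $i$ for $i=1,\dots,n$. A *problem* specifies a set of correct outputs for each $x\in\mathbb Z_{|m|}^n$.

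**Stream Algorithms.**

**Definition 1.** *An $S$-bit algorithm consists of three randomized procedures. Initialization produces a read-only key and a state in $\{0,1\}^S$. The update procedure maps the key, a state and an update to a new state. The output procedure maps the key and a state to an answer.*

The key and the working memory within a call are not charged to $S$. Resource bounds apply to every call, including calls on unreachable states; a clock enforces this. The bound $S$ holds throughout the stream, whereas [23] counts only states reached with frequency vector in $\mathbb Z_{|m|}^n$.

**Hellinger Distance.** For discrete distributions let $h^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. We use the following standard facts (see [5]). The function $h$ is a metric, it does not increase under a common randomized map, and $d_{TV}\le\sqrt2\,h$. If $b$ is a uniform bit and $Z$ has law $P_b$ given $b$, then
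$$I(b;Z)\ge h^2(P_0,P_1). \tag{2}$$

**Lemma 1.** *Let $\psi:\mathbb Z^n\to\mathbb R^J$ be supported on $\{0,\dots,R\}^n$, with $\sum_y|\psi(y)|^2=1$, and let $q>R$. Then*
$$\nu(\theta)=q^{-n}\Big|\sum_y\psi(y)e^{2\pi i\langle\theta,y\rangle/q}\Big|^2$$
*is a probability distribution on $\mathbb Z_q^n$. If $|z|_\infty<q-R$, then*
$$\mathbb E_{\theta\sim\nu}\cos(2\pi\langle\theta,z\rangle/q)=\sum_y\langle\psi(y),\psi(y+z)\rangle .$$

*Proof.* Both claims are Parseval's identity on $\mathbb Z_q^n$. The bound on $z$ ensures that points of the support satisfy $y'\equiv y+z \pmod q$ only when $y'=y+z$. □

**Lattices.** We need a weak form of the closest vector algorithms with preprocessing in [11, 22]. A proof is included in Appendix A.

**Lemma 2.** *For every full-rank lattice $L\subseteq\mathbb Z^D$ and integer $R\ge1$ there is an advice string of length $\mathrm{poly}(D,\log\det L,\log R)$ with the following property. Given the advice and any $u\in\mathbb Z^D$ within distance $R$ of $L$, a fixed deterministic polynomial-time algorithm finds a point of $L$ within distance $2D^2R$ of $u$.*

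# 3 Shifts That an Algorithm Cannot See

Fix a constant $\epsilon\in(0,1)$. Implied constants in this section and the next may depend on it. Put
$$\beta=\epsilon/40,\qquad p=\beta^2/6,\qquad \gamma=(\beta/16)\sqrt{p/2}.$$
For a positive integer $t$ define
$$r=\lceil 8t/p\rceil,\quad D=t+r,\quad B=2D^3+1,\quad k=Ct^8,\quad \eta=\sqrt{2t\log(4kB+1)/k}.$$
Since $B=O(t^3)$, a large enough integer $C=C(\epsilon)$ gives, for all $t$,
$$\eta\le\beta,\qquad \frac{192\eta^2}{\beta^2p}\le\frac1{4B+1},\qquad B\Big(\frac{\eta}{\sqrt\epsilon}+\frac1k\Big)\le\gamma. \tag{3}$$
Let $t$ be the least integer with $t\ge S+5+\log(k/\epsilon)$, so $t=O(S)$. Finally set
$$Q=4ntmB,\qquad q=(k+2)Q,\qquad U=\{0,\dots,Q-1\}^n.$$

Run an $S$-bit algorithm on $\kappa(y_1)\circ\dots\circ\kappa(y_k)$, where the $y_j$ are independent and uniform in $U$. Let $s_0$ be the initial state and $s_j$ the state after block $j$. The *transcript* consists of $s_0,\dots,s_k$ and the coins allotted in advance to initialization and to each block.

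Let $U_j$ be the set of $y\in U$ for which $\kappa(y)$, with the coins of block $j$, takes $s_{j-1}$ to $s_j$. Given the transcript, the $y_j$ are independent and $y_j$ is uniform in $U_j$.

Call the transcript *dense* if $|U_j|\ge 2^{2-t}Q^n$ for all $j$. Each block partitions $U$ into at most $2^S$ parts, so the transcript fails to be dense with probability at most $k2^{S+2-t}\le\epsilon/8$.

For the rest of this section condition on a dense transcript, and define
$$Y=y_1+\dots+y_k,\qquad d(z)=h(Y,Y+z).$$
Then $d(-z)=d(z)$ and $d(z+z')\le d(z)+d(z')$.

**Lemma 3.** *Let $V\in\mathbb Z_{|m|}^{n\times t}$. Every set $E\subseteq\mathbb Z_{|B|}^t$ of size $2^t$ contains distinct $c,c'$ with $d(V(c-c'))\le\eta$.*

*Proof.* We may assume that $V$ is injective on $E$. Join two points of $U_j$ when their difference is $V(c-c')$ for distinct $c,c'\in E$. Take a maximal matching in this graph, and let $F$ be the set of unmatched points. No two points of $F$ are joined, so the translates $F+Vc$, for $c\in E$, are disjoint. They lie in a box with
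$$(Q+2tmB)^n=Q^n(1+1/2n)^n\le2Q^n$$
points. Hence $|F|\le 2^{1-t}Q^n\le|U_j|/2$.

Let $\pi_j$ be the matching edge or unmatched point that contains $y_j$. We can write
$$y_j=a_j+b_jVf_j,$$
where $a_j$ and $f_j$ depend only on $\pi_j$, and the $b_j$ are uniform bits, independent of each other and of $\pi=(\pi_1,\dots,\pi_k)$. For an edge, $f_j$ is a difference of two distinct elements of $E$. For an unmatched point, $f_j=0$ and $b_j$ is a fresh bit.

Given $\pi$, the vector $Y$ is determined by $\sum_jb_jf_j\in\mathbb Z_{|2kB|}^t$. By independence of the bits,
$$\sum_jI(b_j;Y\mid\pi)\le H(Y\mid\pi)\le t\log(4kB+1)=k\eta^2/2.$$
Choose $j$ whose term is at most $\eta^2/2$. Since the other $\pi_i$ are independent of $(b_j,\pi_j)$, we have $I(b_j;Y\mid\pi_j)\le I(b_j;Y\mid\pi)$. Also, $\pi_j$ is an edge with probability at least $1/2$. So there is an edge such that, conditioned on $\pi_j$ being that edge, $I(b_j;Y)\le\eta^2$.

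For that edge put $z=Vf_j$. Inequality (2) gives $h(Y-y_j,\,Y-y_j+z)\le\eta$. Adding an independent copy of $y_j$ to both variables gives $d(z)\le\eta$. □

**Lemma 4.** *There is $V\in\mathbb Z_{|m|}^{n\times t}$ such that each $x\in\mathbb Z_{|m|}^n$ satisfies $d(x-Vc)\le\eta$ for some $c\in\{-1,0,1\}^t$.*

*Proof.* Call a list of vectors in $\mathbb Z_{|m|}^n$ *free* if each of its combinations $z$ with coefficients in $\{-1,0,1\}$, not all zero, has $d(z)>\eta$. By Lemma 3 with $E=\{0,1\}^t$, free lists have length less than $t$. Take a longest one. Appending $x$ creates a combination with $d\le\eta$, and the coefficient of $x$ in it is nonzero. By symmetry we may take that coefficient to be 1. Use the list as the columns of $V$, padded with zeros. □

Fix this $V$. Apply Lemma 1 to the square root of the probability mass function of $Y$, with $R=kQ$. The resulting distribution $\nu$ satisfies
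$$d(z)^2=\mathbb E_{\theta\sim\nu}\big[1-\cos(2\pi\langle\theta,z\rangle/q)\big]\qquad\text{whenever }|z|_\infty\le Q. \tag{4}$$
Let $A$ have independent rows $\theta_1,\dots,\theta_r\sim\nu$, with entries in $\{0,\dots,q-1\}$. Define
$$\rho(z)=\Big(\frac1r\sum_{i}\|\langle\theta_i,z\rangle/q\|^2\Big)^{1/2}.$$
Like $d$, the function $\rho$ is symmetric and subadditive.

**Lemma 5.** *With probability at least $1-\epsilon/8$ over $A$, every $c\in\mathbb Z_{|B|}^t$ with $\rho(Vc)\le\gamma$ has $d(Vc)<2\beta$.*

*Proof.* Let $E$ be a maximal subset of $\mathbb Z_{|B|}^t$ whose distinct elements satisfy $d(V(c-c'))>\eta$. Lemma 3 gives $|E|<2^t$. All vectors considered below have entries at most $2tmB\le Q$ in magnitude, so (4) applies.

Suppose $c_0\in E$ and $d(Vc_0)\ge\beta$. By (1) and (4),
$$\beta^2\le20(\beta/8)^2+2\Pr\{\|\langle\theta,Vc_0\rangle/q\|>\beta/8\}.$$
The probability on the right is therefore at least $\beta^2/3=2p$. By a Chernoff bound, at least $pr$ rows exceed $\beta/8$ on $Vc_0$, except with probability $e^{-pr/4}\le e^{-2t}$. This holds for all such $c_0$ except with probability $2^{-t}$.

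Next suppose $f\in\mathbb Z_{|2B|}^t$ and $d(Vf)\le\eta$. By (1), (4) and Markov's inequality, a row exceeds $\beta/16$ on $Vf$ with probability at most $32\eta^2/\beta^2$. A binomial variable of mean $\mu$ reaches $a\ge\mu$ with probability at most $(3\mu/a)^a$. So by (3), the probability that $pr/2$ or more rows exceed $\beta/16$ is at most $(4B+1)^{-4t}$. The union over all such $f$ has probability at most $2^{-t}$.

Exclude these two events, whose total probability is at most $2^{1-t}\le\epsilon/8$. Let $d(Vc)\ge2\beta$, and choose $c_0\in E$ with $d(V(c-c_0))\le\eta\le\beta$. Then $d(Vc_0)\ge\beta$. More than $pr/2$ rows exceed $\beta/8$ on $Vc_0$ and are at most $\beta/16$ on $V(c-c_0)$. Each of them exceeds $\beta/16$ on $Vc$, so $\rho(Vc)>\gamma$. □

# 4 Reduction to Efficient Linear Sketches

We first compute from $Ax$ a short vector that the algorithm cannot distinguish from $x$. Put $K=\lceil q\eta/\sqrt\epsilon\rceil$ and
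$$L=\{(Kc,\;AVc+qg):c\in\mathbb Z^t,\ g\in\mathbb Z^r\}\subseteq\mathbb Z^D.$$
This lattice has determinant $K^tq^r$. Run the algorithm of Lemma 2 with $R=KD$ on the target $(0,\,Ax\bmod q)$. If it returns a lattice point with first component $Kc'$ and $|c'|_\infty\le 2D^3$, set $\tilde x=Vc'$. Otherwise set $\tilde x=0$.

**Lemma 6.** *For every dense transcript and every $x\in\mathbb Z_{|m|}^n$, we have $d(x-\tilde x)\le3\beta$ with probability at least $1-\epsilon/4$ over $A$.*

*Proof.* Take $c$ from Lemma 4. By (1) and (4), $\mathbb E\,\rho(x-Vc)^2\le\eta^2/8$. So except with probability $\epsilon/8$,
$$\rho(x-Vc)\le\eta/\sqrt\epsilon\le K/q.$$
Assume this and the conclusion of Lemma 5.

For the best choice of $g$, the squared distance from the target to $(Kc,AVc+qg)$ is
$$K^2|c|^2+q^2r\,\rho(x-Vc)^2\le K^2D.$$
Lemma 2 therefore returns a lattice point within $2D^3K$ of the target. Its two components give
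$$|c'|_\infty\le2D^3,\qquad \rho(x-Vc')\le2D^3K/q.$$
Thus $\tilde x=Vc'$ and $c-c'\in\mathbb Z_{|B|}^t$. By (3),
$$\rho(V(c-c'))\le BK/q\le B(\eta/\sqrt\epsilon+1/q)\le\gamma.$$
Lemma 5 gives $d(V(c-c'))<2\beta$, and so $d(x-\tilde x)\le\eta+2\beta\le3\beta$. □

**Theorem 7.** *Fix $\epsilon\in(0,1)$, and let $k=O(S^8)$ and $q=O(nmS^{12})$ be as above. Suppose an $S$-bit algorithm $\mathcal A$ solves a problem with probability at least $1-\delta$ on every stream that has at most $(k+1)n$ updates, each of magnitude at most $q$, and final vector in $\mathbb Z_{|m|}^n$. Then there is a list of $O(n\log m)$ matrices, each with an advice string, such that:*

1. *Each matrix has $O(S)$ rows and entries in $\{0,\dots,q-1\}$. Its advice consists of a key of $\mathcal A$ and $n\cdot\mathrm{poly}(S,\log nm)$ further bits.*
2. *For every $x\in\mathbb Z_{|m|}^n$ and a uniformly random $A$ from the list, a fixed decoder, given $Ax\bmod q$ and the advice, answers correctly with probability at least $1-\delta-\epsilon$.*
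3. *The decoder calls the update procedure of $\mathcal A$ at most $n$ times, on updates of magnitude at most $q$, and the output procedure once. Apart from these calls it uses time $n\cdot\mathrm{poly}(S,\log nm)$ and working memory $\mathrm{poly}(S,\log nm)$.*

*Proof.* Perform the experiment of Section 3 once. If the transcript is dense, choose $V$ and sample $A$ as above. Otherwise take both to be zero. The advice consists of the key, $s_k$, $V$, the advice for $L$, and the value of $Y$ that actually occurred.

The decoder computes $\tilde x$. It then starts $\mathcal A$ in state $s_k$, feeds it $\kappa(\tilde x-Y)$, and returns its output. It produces the coordinates of $\tilde x-Y$ one at a time, and each has magnitude at most $tmB+kQ\le q$. This gives conclusions 1 and 3.

Fix $x$, and imagine feeding $\kappa(x-Y)$ instead. The result would be the output of $\mathcal A$ on
$$\kappa(y_1)\circ\dots\circ\kappa(y_k)\circ\kappa(x-Y).$$
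This stream has final vector $x$ and is independent of the coins of $\mathcal A$. The imagined output is therefore wrong with probability at most $\delta$.

The matrix $V$ and the distribution $\nu$ depend only on the transcript. So conditioning on both the transcript and $A$ fixes $\tilde x$ and leaves $Y$ with the law used to define $d$. When $d(x-\tilde x)\le3\beta$, the real and imagined outputs are within total variation distance $3\sqrt2\beta\le\epsilon/8$. Adding the probability of a transcript that is not dense and the failure probability in Lemma 6, the decoder errs with probability at most $\delta+\epsilon/2$.

Finally we apply Newman's argument [24]. Draw $O(\epsilon^{-2}n\log m)$ independent copies of the matrix and its advice. By Hoeffding's inequality, their average error on a given $x$ exceeds $\delta+\epsilon$ with probability less than $(2m+1)^{-n}$. Hence some list works for all $x$. □

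The sketch occupies $O(S\log(nmS))$ bits, and the index of $A$ another $O(\log n+\log\log m)$. An algorithm that accepts only unit updates is handled by expanding each update, at polynomial cost. If $x\ge0$, the imagined stream never makes a coordinate negative, so the theorem also holds for strict turnstile algorithms.

The advice cannot in general be computed efficiently from black-box access to $\mathcal A$. The proof, in Appendix B, adapts Shoup's generic group argument [26].

**Proposition 8.** *For every $n$ and prime $P$ there is a distribution on oracles, each defining a problem that has a deterministic $O(\log P)$-bit algorithm with one oracle call per update, for which the following holds. Suppose a compiler outputs a decoder and a map $\Phi:\{0,1\}^n\to\{0,1\}^b$ that makes no oracle calls, such as a linear sketch. If the compiler and decoder make at most $W\ge1$ queries in total, then for uniform $x$ the decoder answers correctly from $\Phi(x)$ with probability at most $(W+1)2^{b-n}+O(W^2/P)$.*

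For example, take $\log P\approx\log^2n$. The algorithm uses $O(\log^2 n)$ bits, but every sketch compiled and decoded with polynomially many queries needs $n-O(\log n)$ bits.

# 5 Random Oracles

The oracle in Proposition 8 has a group built into it. We now show that an oracle without structure cannot even keep collisions hidden. The parameters in this section are independent of those above.

Let $H$ be a uniformly random function from strings to bits. Let $\mathcal A$ be an $S$-bit algorithm whose procedures make at most $T\ge1$ queries to $H$ per call, and whose output is to accept or reject. The adversary sees the key and the states, but need not see the coins. For $\epsilon\in(0,1)$ put
$$w=S+\lceil\log(4/\epsilon)\rceil,\qquad k=\lceil4w(S+2)/\epsilon\rceil,\qquad W=(k+1)wT.$$

**The honest stream.** Fix a map $\iota:[k]\times[w]\to[n]$ such that $\iota(j,\cdot)$ is injective for every $j$. Choose independent uniform rows $y_1,\dots,y_k\in\{0,1\}^w$. The first half of the stream has $k$ *blocks*, and block $j$ inserts each $\iota(j,c)$ with $y_{jc}=1$, in order of $c$. The second half has $w$ *segments*, and segment $c$ deletes each $\iota(j,c)$ with $y_{jc}=1$, in order of $j$. The final vector is zero.

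We regard initialization as block 0 and the output call as part of the last segment. Each half makes at most $W$ queries. Let $s_j$ be the state after block $j$. The *view* $v_j$ of that block consists of its row, its coins, and its oracle queries with their answers.

**The learner.** During the first half the adversary keeps a *record*. It contains the key, the states $s_j$ seen so far, and the results of the learning steps below. The rows are deliberately left out.

After block $j$, the adversary chooses a uniform number in $\{0,\dots,R-1\}$ and performs that many learning steps. In each step it samples a tuple of views from the conditional law of $(v_0,\dots,v_j)$ given the current record. It then queries $H$ at every point queried in the sample. Let $\mathcal E_j$ be the record after these steps, and let $\mathcal E=\mathcal E_k$.

A *hidden point* of a view is a point that the view queried and the learner has not. Put $\xi=W/R$. We will take $R$ to be a sufficiently large polynomial in $W/\epsilon$.

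**Lemma 9.** *Let $p_u$ be the conditional probability, given $\mathcal E_j$, that $u$ is a hidden point of one of $v_0,\dots,v_j$. Then $\mathbb E\sum_up_u^2\le\xi$.*

*Proof.* Imagine performing $R$ learning steps after block $j$. Each sample is a conditionally independent copy of the true views. So the expected number of hidden points discovered in a step equals the expectation of $\sum_up_u^2$ just before that step. At most $W$ points are discovered in all. Now average over the $R$ possible stopping times. □

We will use the following consequence of Lemma 9 and the Cauchy–Schwarz inequality.

> (∗) If a set of at most $W$ points is conditionally independent of a collection of these views given $\mathcal E_j$, then it contains one of their hidden points with probability at most $\sqrt{W\xi}$.

Define the *product experiment* by drawing $\mathcal E$ as above and then drawing $v_0,\dots,v_k$ independently, each from its conditional law given $\mathcal E$.

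**Lemma 10.** *The laws of $(\mathcal E,v_0,\dots,v_k)$ in the real and product experiments are within total variation distance $\zeta=(k+1)^2(\sqrt{W\xi}+\xi)$.*

*Proof.* We first show that different views rarely share a hidden point. Given $\mathcal E_j$ and $v_0,\dots,v_j$, the oracle is uniform at all points not yet queried. Consider running block $j+1$ with the learner's answers where these exist and with fresh answers elsewhere. This run is conditionally independent of the earlier views given $\mathcal E_j$. It can be coupled to agree with the real run until it first queries one of their hidden points, and by (∗) it does so with probability at most $\sqrt{W\xi}$. The set of hidden points of a view only shrinks with time. So at the end these sets are pairwise disjoint, except with probability $k\sqrt{W\xi}$.

Now fix $\mathcal E$. Define $f_j(v_j)$ to be zero unless $v_j$ is a valid run of block $j$ that agrees with the key, states and oracle answers in $\mathcal E$. For such a view, let $f_j(v_j)$ be the probability of its row and coins, multiplied by $2^{-a}$, where $a$ is its number of hidden points. The learner's choices depend only on the record. Hence, on tuples of views with disjoint hidden sets, the conditional probability is proportional to $\prod_jf_j(v_j)$.

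Draw $k+1$ conditionally independent real tuples $v^0,\dots,v^k$. Let $G$ be the event that all $(k+1)^2$ views have disjoint hidden sets. By the first paragraph and Lemma 9, $G$ fails with probability at most $\zeta$.

Consider the bijection that replaces each $v^i_j$ by $v^{i+j}_j$, with superscripts taken modulo $k+1$. It preserves $G$, and on $G$ it preserves probabilities by the product formula. It therefore changes the law by at most $\zeta$. It replaces the real tuple $v^0$ by $(v^0_0,v^1_1,\dots,v^k_k)$, which has the product law. □

In either experiment we define an oracle $H[v]$ from the record and the views. It uses the learner's answer where there is one. Otherwise it uses the answer in the first view that queried the point, and failing that the value of an independent random function $H_0$. In the real experiment, $H[v]$ has the same joint law with $(\mathcal E,v)$ as $H$ does. A computation *touches* a view if it queries one of that view's hidden points.

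**Lemma 11.** *Suppose $8(k+1)^3W\sqrt\xi\le1$. In the product experiment, run the honest second half from $s_k$ with oracle $H[v]$. The expected number of views touched is at most $w(S+2)$.*

*Proof.* We show that each segment $c$ touches at most $S+2$ views in expectation. Condition on $\mathcal E$, on $H_0$, on the coins of the segment, and on the column $(y_{1c},\dots,y_{kc})$. The views remain independent. Let $\mu$ be the largest conditional probability that a particular point is a hidden point of a particular view. Put $\mu_0=1/(4(k+1)W)$.

Let $p^*=\max_up_u$, so that $\mathbb E\,p^*\le\sqrt\xi$ by Lemma 9. Conditioning on a bit $y_{jc}$ divides the bound $p^*$ by the probability, given $\mathcal E$, of the value observed. For block 0 we take this bit to be constant. Given $\mathcal E$, a value of probability less than $p^*/\mu_0$ is observed with probability at most $2p^*/\mu_0$. Hence
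$$\Pr\{\mu>\mu_0\}\le2(k+1)\sqrt\xi/\mu_0.$$
There are $k+1$ views, so by hypothesis this case contributes at most 1 to the expectation.

Suppose $\mu\le\mu_0$, and run the segment from any *fixed* state in $\{0,1\}^S$. At each query, test the untouched views one at a time to see whether the query is a hidden point of that view. Reveal a view when its test succeeds. This information determines the answer of $H[v]$.

An untouched view has been conditioned only on avoiding at most $W$ points. So, given the past, each test succeeds with probability at most $\mu_0/(1-W\mu_0)\le2\mu_0$. There are at most $(k+1)W$ tests. The probability of $a$ or more successes is therefore at most
$$\big(2\mu_0(k+1)W\big)^a=2^{-a}.$$

The actual starting state depends on the views, but it has only $2^S$ possible values. By a union bound, the segment touches $S+a$ or more views with probability at most $2^{-a}$. The expectation in this case is at most $S+1$. □

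**Theorem 12.** *Let $\mathcal A$ be an $S$-bit algorithm with at most $T$ random oracle queries per call, and let $n\ge S+\lceil\log(4/\epsilon)\rceil$. Suppose $\mathcal A$ accepts each fixed stream of at most $2kw$ unit updates with final vector zero with probability at least $1-\delta$. Then a computationally unbounded adversary that sees the key and states, and makes $\mathrm{poly}(S,T,1/\epsilon)$ queries, makes $\mathcal A$ accept a stream with nonzero final vector with probability at least $1-\delta-\epsilon$.*

*If $n\ge kw$, which is $O(S^3)$ for constant $\epsilon$, both the hypothesis and the attack may be restricted to streams that insert a set of distinct items and then delete a set of distinct items.*

*Proof.* For the first statement take $\iota(j,c)=c$. For the second take $\iota$ injective.

The adversary presents the honest first half and runs the learner, using at most $(k+1)RW$ queries. It then picks a uniform $j\in[k]$ and samples $v_j'$ from the conditional law of $v_j$ given $\mathcal E$. Let $y_j'$ be the row in $v_j'$. The adversary presents the second half with $y_j'$ in place of $y_j$.

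The final vector is zero only if $y_j'=y_j$. Fix $j$, the oracle, all coins and all other rows. The record, and hence $y_j'$, then depends on $y_j$ only through $s_j$. So $y_j'$ takes at most $2^S$ values, and
$$\Pr\{y_j'=y_j\}\le2^{S-w}\le\epsilon/4.$$

We bound the acceptance probability in the product experiment. Let $v'$ be $v$ with $v_j$ replaced by $v_j'$. Then $(\mathcal E,v')$ has the same law as $(\mathcal E,v)$, and it is independent of $j$. Run the adversary's second half with oracle $H[v']$. This is the honest second half for $v'$, so it has three properties.

- It accepts with probability at least $1-\delta-\zeta$, by Lemma 10.
- It touches $v_j'$ with probability at most $w(S+2)/k\le\epsilon/4$, by Lemma 11.
- It is conditionally independent of $v_j$ given $\mathcal E$ and $j$. So by (∗) it touches $v_j$ with probability at most $\sqrt{W\xi}$.

The oracles $H[v]$ and $H[v']$ differ only at hidden points of $v_j$ and $v_j'$. If the run touches neither view, it is unchanged when $H[v]$ is used instead.

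Returning to the real experiment costs another $\zeta$. The attack succeeds with probability at least
$$1-\delta-\epsilon/2-2\zeta-\sqrt{W\xi}.$$
A sufficiently large $R=\mathrm{poly}(W/\epsilon)$ satisfies the hypothesis of Lemma 11 and makes the last two terms total at most $\epsilon/2$. □

Following [7], call a keyed hash function on $\{0,1\}^n$ *incremental* if it has a procedure that takes the public key, the digest of $x$, an index $i$ and the bit $x_i$, and returns the digest of $x$ with that bit flipped. Any auxiliary data kept between updates, such as a Merkle tree, counts as part of the digest. Key generation may use secret coins.

**Corollary 13.** *There is a constant $C$ with the following property. Suppose an incremental hash has $\lambda$-bit digests, $n\ge C\lambda^3$, and each of its procedures makes at most $T$ random oracle queries. Then a computationally unbounded adversary finds a collision with probability at least $0.99$ using $\mathrm{poly}(\lambda,T)$ queries.*

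*Proof.* Keep two digests, both initially the digest of $0^n$. An insertion of $i$ sets bit $i$ of the first message, and a deletion of $i$ sets bit $i$ of the second. Accept if the digests agree. Apply the second part of Theorem 12 with $S=2\lambda$, $\delta=0$ and $\epsilon=0.01$. The adversary can run this algorithm itself from the public key, and an accepted nonzero stream is a collision. □

A random oracle provides one-way functions and collision-resistant hash functions that are secure against all adversaries with polynomially many queries. As in [18], it follows that neither primitive yields collision-resistant incremental hashing with these parameters by a fully black-box construction.

# A Proof of Lemma 2

We use Banaszczyk's theorem [4]: if every nonzero vector in the dual of a rank-$\ell$ lattice has length at least $\lambda$, then the lattice contains $\ell$ independent vectors of length at most $\ell/\lambda$.

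Start with $L_D=L$. If $L_i$ has a nonzero dual vector shorter than $1/(2R)$, let $w_i$ be a shortest one. It is primitive, so some $b_i\in L_i$ has $\langle w_i,b_i\rangle=1$. Put $L_{i-1}=L_i\cap w_i^\perp$ and continue. The process stops at a lattice $L_\ell$, possibly zero, that has $\ell$ independent vectors of length at most $2\ell R$. The advice consists of these vectors and the pairs $(w_i,b_i)$.

For $i=D,\dots,\ell+1$, the algorithm rounds $\langle w_i,u\rangle$ to the nearest integer and subtracts that multiple of $b_i$ from $u$. If $u$ is within $R$ of $v\in L_i$, the rounded value is $\langle w_i,v\rangle$. The new $u$ is therefore within $R$ of $L_{i-1}$.

The algorithm then projects $u$ onto the span of $L_\ell$ and rounds its coordinates with respect to the $\ell$ short vectors. The error is at most $R+\ell^2R\le2D^2R$. Adding back the subtracted multiples gives the required point.

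It remains to bound the bit lengths. We have $\det L_{i-1}=|w_i|\det L_i\le\det L$. So each $L_i$, being an integer lattice, has an LLL-reduced basis of polynomial bit length. The inner products of $w_i$ with this basis are integers of polynomial bit length. They determine $w_i$ by linear algebra, and a suitable $b_i$ by the extended Euclidean algorithm. □

# B Proof of Proposition 8

Choose a uniform $a\in\mathbb Z_P^n$ and a uniform injection $\sigma:\mathbb Z_P\to\{0,1\}^S$, where $S=\lceil3\log P\rceil$. The initial state $\sigma(0)$ is public. The oracle maps $(\sigma(u),i,\Delta)$ to $\sigma(u+\Delta a_i)$, and it returns $\bot$ on strings outside the image of $\sigma$. The problem is to output $\sigma(\langle a,x\rangle)$, which takes one oracle call per update.

We may assume $W\le P$. Simulate the oracle without using $a$, by keeping a list of vectors in $\mathbb Z_P^n$ with distinct random labels. The list initially contains only 0. A query on the label of $v$ returns the label of $v+\Delta e_i$, adding that vector to the list if necessary. A query on any other string returns $\bot$. At the end, add $x$ if it is absent.

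The simulation can be coupled to agree with the real experiment unless one of two events occurs. The first is that two distinct listed vectors have the same inner product with $a$, which has probability at most $(W+2)^2/P$. The second is that a query or the final answer guesses a valid label not previously returned, which has probability $O(W/P)$.

Outside these events, a correct answer requires that $x$ was already on the list. Fix the coins of the compiler, the decoder and the simulation. The list is then a function of $\Phi(x)$ and has at most $W+1$ entries. So at most $(W+1)2^b$ inputs appear on their own lists. □

# C Multiset Hashing and Lattices

Call an algorithm *order-independent* if, once its key is fixed, its insertion procedure is deterministic and its state $s(y)$ depends only on the multiset $y\in\mathbb Z_{\ge0}^n$ of inserted items. We do not assume that it supports deletions or merging.

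**Theorem 14.** *Fix a positive integer $c$. There is a polynomial-time quantum algorithm that takes the initial state and insertion circuit of an order-independent $S$-bit algorithm on more than $S$ items, and with probability at least $2/3$ finds $y\ne y'$ with $s(y)=s(y')$ and multiplicities $\mathrm{poly}(S)$. It makes one call to an oracle that, given a lattice of any dimension $D$, returns a nonzero vector at most $D^c$ times as long as the shortest one.*

*Proof.* Use only $n=S+1$ items. Put $r=Cn^2$, $D=n+r$ and $B=2D^{c+1}$, where the integer $C=C(c)$ is large enough that $(2B+1)^ne^{-0.04r}\le0.1$. Let $Q$ be the least power of 4 with $\sqrt Q\ge100B$. Put $q=2Q$ and $U=\{0,\dots,Q-1\}^n$.

Prepare the state $Q^{-n/2}\sum_{y\in U}|y\rangle|s(y)\rangle$ by reversible computation. Apply the Fourier transform over $\mathbb Z_q^n$ to the first register and measure it. By Lemma 1, for $|z|_\infty\le Q$ the outcome $\theta$ satisfies
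$$\mathbb E\cos(2\pi\langle\theta,z\rangle/q)=\phi(z):=\Pr_{y\in U}\{y+z\in U\text{ and }s(y+z)=s(y)\}.$$
Let the rows of $A$ be $r$ independent outcomes $\theta_1,\dots,\theta_r$. Call the oracle on
$$L=\{(\sqrt Q\,z,\;Az+qg):z\in\mathbb Z^n,\ g\in\mathbb Z^r\}.$$

We first show that $L$ has a short vector. By the pigeonhole principle, $s(a)=s(b)$ for some distinct $a,b\in\{0,1\}^n$. Order independence gives $s(a+u)=s(b+u)$ for every $u\ge0$. So $z_0=a-b$ has $\phi(z_0)\ge1-2n/Q$. By (1) and Markov's inequality, with probability at least $0.9$,
$$\sum_i\|\langle\theta_i,z_0\rangle/q\|^2\le3rn/Q.$$
In that case $L$ has a nonzero vector of squared length at most $Qn+12Qrn\le4QD^2$.

The oracle then returns a nonzero vector of length at most $B\sqrt Q<q$. Its first component is therefore $\sqrt Q\,z$ with $z\ne0$, and
$$|z|_\infty\le B,\qquad \|\langle\theta_i,z\rangle/q\|\le1/200\quad\text{for all }i. \tag{5}$$

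Now fix any $z\in\mathbb Z_{|B|}^n$ with $\phi(z)<0.9$. By (1),
$$0.1<20/200^2+2\Pr\{\|\langle\theta,z\rangle/q\|>1/200\},$$
so the probability on the right exceeds $0.04$. By the choice of $C$, with probability at least $0.9$ no such $z$ satisfies (5).

Hence with probability at least $0.8$ the oracle yields $z\ne0$ with $\phi(z)\ge0.9$. For a uniform $y\in U$, the pair $(y,y+z)$ is a collision with overall probability at least $0.72$. □

Thus a polynomial-time quantum algorithm for the shortest vector problem, with any polynomial approximation factor, would break every compressing order-independent multiset hash, whatever assumption it was designed from.
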